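# Splitting Probability for Multilevel Markovian Stochastic Approximation with Several Roots

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multilevel Markovian stochastic approximation runs two coupled recursions, at consecutive precisions $\Delta_l$ and $\Delta_{l-1}$ of a numerical solver, and returns their difference. The central limit theorem for this difference is conditional on the recursions converging to matching roots. We ask how likely it is that they do not. For a solver error of order $\Delta_l^\beta$, we bound this probability by $\Delta_l^{\beta q^\star-o(1)}$, in any dimension and over the infinite time horizon. The exponent $q^\star\in(0,1]$ is explicit and is determined by the *unstable* roots. For marginal likelihood maximization, the missing information identity yields the bound $\mathcal O(\Delta_l^\beta)$. Both exponents are optimal: we give models in which no coupling of the Markov kernels does better. In these models $q^\star$ can be arbitrarily small while the asymptotic variance vanishes at every stable root.

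## 1 Introduction

Let $\Theta\subset\mathbb R^d$ and suppose that one wishes to solve $h(\theta)=0$, where
$$h(\theta)=\int_{\mathsf X}H(\theta,x)\,\pi_\theta(dx)$$
and $\pi_\theta$ is a probability measure accessed through a Markov chain. In the main application $\pi_\theta$ is the posterior of a Bayesian inverse problem and $h$ is the gradient of the log marginal likelihood. Markovian stochastic approximation (MSA) [3] is a standard method for this problem. Marginal likelihoods can be multimodal, so we allow $h$ to have several roots.

When the model has to be discretized, multilevel methods [1, 7, 9] run coupled recursions at levels $l$ and $l-1$, and rely on their difference being small. For $d=1$, Jasra and Zhumekenov [13] bound the asymptotic variance of this difference in the central limit theorem (CLT) of Fort [8]. They note that the CLT is conditional on convergence to the intended pair of roots. The papers [1, 7, 13] assume a unique root, and [1, 7] comment that this can be relaxed. With several roots, however, the two recursions may settle at unrelated ones. We call this *splitting*. After a split the difference is of order one, however long the algorithm runs.

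This note bounds the splitting probability $p_l$. Two rates compete at an unstable root $z$. The probability of remaining near $z$ decays at the rate $\Lambda(z)$, the sum of the positive real parts of the eigenvalues of $\nabla h(z)$. Meanwhile, as long as the two Markov chains agree, the parameters can separate at a rate $\mu(z)$. This second rate is governed by the matrix $\pi_z(\partial_\theta H)$, which in general differs from $\nabla h(z)$. We prove that
$$p_l\le \Delta_l^{\beta q^\star-o(1)},\qquad q^\star=\min\Big\{1,\ \min_{z\text{ unstable}}\frac{\Lambda(z)}{\mu(z)}\Big\},$$
and that every value $q^\star\in(0,1)$ occurs in a model where no coupling of the kernels has a better exponent. For marginal likelihoods, Louis's identity [18] gives $\mu(z)<\Lambda(z)$, and we obtain the optimal bound $p_l=\mathcal O(\Delta_l^\beta)$.

We know of no earlier rate for $p_l$. The non-convergence theorems [6, 19, 20] show that a single recursion avoids unstable roots. Lock-in estimates [5, 15] apply once it is inside a basin of attraction. Hardt, Recht and Singer [12] compare two coupled non-convex stochastic gradient runs by considering their first disagreement, as we do, but their bound grows with the number of iterations, as do those of [21]. The time-uniform bounds of [22] compare the laws of constant-step chains. The rate $\Lambda(z)$ is familiar from exit problems for small-noise diffusions [2, 17]. The ratio of an escape rate to an expansion rate appears in physics as the uncertainty exponent of a fractal basin boundary [10, 14]. Here an exponent below one arises even when the basin boundary is a single point.

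Our results are limited to bounded updates, uniformly ergodic kernels and an invariant compact parameter set. The step-size condition is that of [13], which covers $\gamma_n\propto n^{-a}$ for $a\in(1/2,1)$ but not $a=1$. Optimality refers to this class of models; a particular model may have a smaller $p_l$.

Section 2 describes the algorithm, and Section 3 defines $p_l$ and lists the assumptions. Section 4 contains the theorems and their implications. The supporting lemmas are proved in Appendix A.

## 2 Setting

### 2.1 Approach

Let $\mathsf X$ be a Polish space and let $\Theta$ be compact and convex. For $\theta\in\Theta$, let $K_\theta$ be a Markov kernel with invariant law $\pi_\theta$. Given $(\theta_0,x_0)$ and step sizes $(\gamma_n)$, MSA repeats the following for $n\ge1$.

1. Draw $X_n$ from $K_{\theta_{n-1}}(X_{n-1},\cdot)$.
2. Set $\theta_n=\theta_{n-1}+\gamma_nH(\theta_{n-1},X_n)$.

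Our assumptions keep the iterates in $\Theta$, so no reprojection is needed.

### 2.2 Approximation

At level $l\in\mathbb N_0$ one has approximations $H_l$, $K_{\theta,l}$ and $\pi_{\theta,l}$, with mean field $h_l(\theta)=\int H_l(\theta,x)\pi_{\theta,l}(dx)$. The index $l=\infty$ denotes the exact model. For $\boldsymbol\theta=(\theta,\bar\theta)$, let $\check K_{\boldsymbol\theta,l}((x,\bar x),\cdot)$ be a coupling of $K_{\theta,l}(x,\cdot)$ and $K_{\bar\theta,l-1}(\bar x,\cdot)$. Both components of the coupled algorithm start from $(\theta_0,x_0)$, and it repeats the following.

1. Draw $(X_n,\bar X_n)$ from $\check K_{\boldsymbol\theta_{n-1},l}((X_{n-1},\bar X_{n-1}),\cdot)$.
2. Set
$$\theta_n=\theta_{n-1}+\gamma_nH_l(\theta_{n-1},X_n),\qquad \bar\theta_n=\bar\theta_{n-1}+\gamma_nH_{l-1}(\bar\theta_{n-1},\bar X_n).$$

We suppress $l$ in the iterates and write $D_n=\theta_n-\bar\theta_n$. Let $(\mathscr F_n)$ be the filtration of the pair. More generally, we call a coupling *non-anticipating* if, given $\mathscr F_{n-1}$, each of $X_n$ and $\bar X_n$ has the law prescribed by its own kernel. Such a coupling may depend on $n$ and on the whole past.

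## 3 Mathematical Set-Up

### 3.1 Notation

We write $|\cdot|$ for the Euclidean and operator norms, $\|\cdot\|$ for the total variation norm, and $\mathsf B(z,r)$ for a closed ball. Set
$$\Delta_l=2^{-l},\qquad\delta_l=\Delta_l^\beta,\qquad\delta_\infty=0,\qquad t_n=\sum_{k=1}^n\gamma_k,\qquad\gamma_0=\gamma_1,$$
where $\beta>0$ is fixed. The constants $C,c>0$ may change from line to line, but never depend on the level, the iteration or the current state. The flow of $\dot\theta=h(\theta)$ is $\phi_t$.

For a bounded function $F(\theta,x)=F_\theta(x)$, the Poisson equation for $K_{\theta,l}$ is solved by $\widehat F_{\theta,l}=\sum_{n\ge0}(K^n_{\theta,l}-\pi_{\theta,l})(F_\theta)$. The noise covariance of the exact model is
$$\Gamma(\theta)=\pi_\theta\Big(\widehat H_\theta\widehat H_\theta^\top-K_\theta(\widehat H_\theta)K_\theta(\widehat H_\theta)^\top\Big).$$

### 3.2 Splitting Probability

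Let $\mathsf Z$ be the set of roots of $h$. A root $z$ is *stable* if all eigenvalues of $\nabla h(z)$ have negative real part, and *unstable* otherwise. Denote these two sets by $\mathsf Z^s$ and $\mathsf Z^u$. Under the assumptions below and for large $l$, $h_l$ has exactly one root $z_l$ near each $z\in\mathsf Z^s$ (Lemma A.3). Define
$$\mathsf A_l=\bigcup_{z\in\mathsf Z^s}\{\theta_n\to z_l,\ \bar\theta_n\to z_{l-1}\},\qquad p_l=1-\mathbb P(\mathsf A_l).$$
The events in this union are those on which the CLT in [13] is conditioned.

Let
$$J(\theta)=\int\partial_\theta H(\theta,x)\,\pi_\theta(dx).$$
For $z\in\mathsf Z^u$, counting eigenvalues with multiplicity, set
$$\Lambda(z)=\sum_{\lambda\in\operatorname{spec}\nabla h(z)}(\operatorname{Re}\lambda)^+,\qquad \mu(z)=\max_{\lambda\in\operatorname{spec}J(z)}(\operatorname{Re}\lambda)^+ .$$
The exponent $q^\star$ is as in the introduction, with $\Lambda(z)/0=\infty$.

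### 3.3 Assumptions

**(A1)** The following hold uniformly in $\theta,\bar\theta\in\Theta$, $x\in\mathsf X$ and $l$. Items 2 and 3 include $l=\infty$.

1. The sequence $\gamma_n\in(0,1]$ is non-increasing, $\sum\gamma_n=\infty$, $\sum\gamma_n^2<\infty$ and $\log(\gamma_n/\gamma_{n-1})=o(\gamma_n)$.
2. We have $\theta+\gamma_1H_l(\theta,x)\in\Theta$, and $\|K^n_{\theta,l}(x,\cdot)-\pi_{\theta,l}\|\le C\rho^n$ for some $\rho<1$.
3. The functions $H_l$ and $\partial_\theta H$ are bounded and Lipschitz in $\theta$, and $\|K_{\theta,l}(x,\cdot)-K_{\bar\theta,l}(x,\cdot)\|\le C|\theta-\bar\theta|$.
4. We have $|H_l(\theta,x)-H(\theta,x)|+\|K_{\theta,l}(x,\cdot)-K_\theta(x,\cdot)\|\le C\delta_l$. Moreover, $h$ is $C^2$ and $h_l\to h$ in $C^1(\Theta)$.
5. The set $\mathsf Z$ is finite and lies in the interior of $\Theta$. For $z\in\mathsf Z$, no eigenvalue of $\nabla h(z)$ has zero real part. There is a $C^1$ function $w$ with $\langle\nabla w,h\rangle>0$ on $\Theta\setminus\mathsf Z$.
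6. The matrix $\Gamma(z)$ is positive definite for $z\in\mathsf Z^u$.
7. The coupling satisfies $\check K_{\boldsymbol\theta,l}\big((x,x),\{x'\ne\bar x'\}\big)\le C(\delta_l+|\theta-\bar\theta|)$.

### 3.4 Discussion of Assumptions

Item 1 implies that, for every $\epsilon>0$,
$$\log(1/\gamma_n)=o(t_n),\qquad \gamma_nt_n\to0,\qquad \sum_n\gamma_{n+1}^{-1}e^{-\epsilon t_n}<\infty. \tag{3.1}$$
The first statement follows by summation, and the second from $\gamma_nt_n\le\gamma_nt_m+\sum_{k>m}\gamma_k^2$. The third follows from the first and $\sum\gamma_ne^{-\epsilon t_n/2}<\infty$. Thus powers of $1/\gamma_n$ are subexponential in $t_n$, while $e^{-c/\gamma_n}$ is superexponentially small. Item 1 also gives $\gamma_n/\gamma_m\to1$ as $m\to\infty$ with $t_n-t_m$ bounded.

Item 7 concerns only chains that are currently equal; they need not meet again after separating. By items 3 and 4, it holds for maximal couplings.

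By a *marginal likelihood problem* we mean that $\pi_\theta(dx)\propto L_\theta(x)dx$ and $H=\nabla_\theta\log L_\theta$, for a positive function $L_\theta$. Item 5 then holds with $w=\log\int L_\theta\,dx$, provided the critical points of $w$ are interior and non-degenerate.

As an example, let $\mathsf X$ be compact with a finite reference measure. Suppose that $\log L_{\theta,l}(x)$ is bounded in $C^3(\Theta)$ and converges in $C^2(\Theta)$ at rate $\delta_l$, uniformly in $x$. Use Metropolis–Hastings with a fixed proposal density that is bounded above and away from zero. The kernels then satisfy a uniform Doeblin condition. Since $s\mapsto\min\{1,e^s\}$ is Lipschitz, items 3 and 4 hold. So does item 7, when equal chains share their proposal and their acceptance variable, as in [7].

## 4 Main Results

### 4.1 Statement

**Theorem 4.1.** *Assume (A1). Let $q\in(0,1]$ satisfy $q\mu(z)<\Lambda(z)$ for every $z\in\mathsf Z^u$. Then there is a $C<\infty$ such that, for all large $l$ and all $(\theta_0,x_0)$,*
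$$p_l\le C\Delta_l^{\beta q}.$$
*In particular, this holds for every $q\in(0,q^\star)$.*

*Proof.* Set
$$\mathcal E_n=\delta_l+|D_n|,\qquad\sigma=\inf\{n:X_n\ne\bar X_n\text{ or }|D_n|>\gamma_n\}.$$
By items 3 and 4 there is a $C_1$ such that
$$\mathcal E_n\le(1+C_1\gamma_n)\mathcal E_{n-1}\quad\text{whenever }X_n=\bar X_n. \tag{4.1}$$
Combining this with item 7 and the boundedness of $\mathcal E_n$, we have on $\{\sigma>n\}$
$$\mathbb P(\sigma=n+1\mid\mathscr F_n)\le C\mathcal E_n+\mathbb I\{(1+C_1)\mathcal E_n>\gamma_{n+1}\}\le C\gamma_{n+1}^{-1}\mathcal E_n^q. \tag{4.2}$$

Choose $r_0$ such that $\mathsf B(z,2r_0)$ lies in the basin of attraction of $z$ for each $z\in\mathsf Z^s$, and let $\mathsf U=\bigcup_{z\in\mathsf Z^s}\mathsf B(z,r_0)$. On $\{\sigma>n,\theta_n\in\mathsf U\}$ with $n$ large, $\theta_{n+1}$ and $\bar\theta_{n+1}$ lie in the same ball $\mathsf B(z,2r_0)$. On this event Lemma A.3 therefore gives
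$$\mathbb P(\mathsf A_l^c\mid\mathscr F_{n+1})\le Ce^{-c/\gamma_n}. \tag{4.3}$$
Enlarging $C$ makes (4.3) valid for all $n$.

Let $N$ be the last index with $\gamma_N\ge\delta_l$. Lemma A.8 provides an $\epsilon>0$ such that
$$\mathbb E\big[\mathcal E_n^q\,\mathbb I\{\sigma>n,\ \theta_n\notin\mathsf U\}\big]\le C\delta_l^qe^{-\epsilon t_n},\qquad n\le N. \tag{4.4}$$
Write $p_l=T_1+T_2$, where
$$T_1=\sum_{n=0}^{N-1}\mathbb P(\sigma=n+1,\ \mathsf A_l^c),\qquad T_2=\mathbb P(\sigma>N,\ \mathsf A_l^c).$$

For $T_1$, split each term according to whether $\theta_n\in\mathsf U$. By (4.1)–(4.4) and (3.1),
$$T_1\le C\delta_l^q\sum_{n\ge0}\gamma_{n+1}^{-1}\big(e^{-\epsilon t_n}+e^{C_1t_n-c/\gamma_n}\big)\le C\delta_l^q.$$

For $T_2$, we use $\mathcal E_N\ge\delta_l$ in (4.4), together with (4.3), to obtain $T_2\le Ce^{-\epsilon t_N}+Ce^{-c/\gamma_N}$. By (3.1), this is at most $C\gamma_{N+1}\le C\delta_l$. ∎

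**Corollary 4.1.** *For a marginal likelihood problem satisfying (A1), $p_l=\mathcal O(\Delta_l^\beta)$.*

*Proof.* Item 3 justifies differentiation under the integral, which gives Louis's identity [18]:
$$\nabla h(\theta)=J(\theta)+\operatorname{Cov}_{\pi_\theta}(H_\theta).$$
All three matrices are symmetric. Let $z\in\mathsf Z^u$. If $v^\top H_z$ is $\pi_z$-a.s. constant, then $v^\top\Gamma(z)v=0$, so $v=0$ by item 6. The covariance is therefore positive definite, and $\lambda_{\max}(J(z))<\lambda_{\max}(\nabla h(z))\le\Lambda(z)$. Since $\Lambda(z)>0$, we have $\mu(z)<\Lambda(z)$, and Theorem 4.1 applies with $q=1$. ∎

**Theorem 4.2.** *Let the step sizes satisfy item 1 of (A1).*

*(i) Let $d\ge1$, $\lambda_1,\dots,\lambda_d>0$ and $\mu>\Lambda:=\sum_i\lambda_i$. There is a model with a root at $0$ such that $\nabla h(0)=\operatorname{diag}(\lambda_i)$, $\mu(0)=\mu$ and $q^\star=\Lambda/\mu$, and such that the following holds when $\gamma_1$ is small enough. Items 1–6 are satisfied, and every non-anticipating coupling started from $\theta_0=0$ has*
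$$p_l\ge\Delta_l^{\beta q^\star+o(1)}.$$
*If the coupling also satisfies item 7, then $\log p_l/\log\Delta_l\to\beta q^\star$.*

*(ii) There is a marginal likelihood problem with $d=1$, satisfying items 1–6, in which every coupling started from $\theta_0=0$ has $p_l\ge c\Delta_l^\beta$ for large $l$.*

*Proof of (i).* **The model.** Let $f$ be smooth and odd, with $f(s)=s$ for $|s|\le1/2$. Suppose that its only roots are $0$ and $\pm1$, that it is affine with negative slope near $\pm1$, and that $f(s)\to-\infty$ as $s\to\infty$. Let $g(\theta)$ be $(\mu-\lambda_1)\theta^1$ multiplied by a smooth cut-off equal to one near $0$, chosen so that $|g|\le1/2$ and $g$ is supported in $\mathsf B(0,1/2)$.

Take $\mathsf X=\{-1,1\}^d$. Under $\pi_\theta$, let the coordinates be independent with means $(-g(\theta),0,\dots,0)$. With $\alpha_l=(-1)^l\delta_l$ and $\alpha_\infty=0$, set
$$K_{\theta,l}(x,\cdot)=\pi_\theta,\qquad H_l^i(\theta,x)=\lambda_if(\theta^i)+x^i+\mathbb I\{i=1\}\big(g(\theta)+\alpha_l\big). \tag{4.5}$$
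Then $h^i(\theta)=\lambda_if(\theta^i)$. This is a gradient field with $\mathsf Z=\{-1,0,1\}^d$, and $\Gamma=I$ on $\mathsf Z$. Near $0$,
$$H_l(\theta,x)=J(0)\theta+x+\alpha_l\mathbf e_1,\qquad J(0)=\operatorname{diag}(\mu,\lambda_2,\dots,\lambda_d). \tag{4.6}$$
At the other roots $J=\nabla h$, so $q^\star=\Lambda/\mu$.

Let $\Theta=[-M,M]^d$, where $\lambda_if\le-3$ on $[M-1,\infty)$ for all $i$. Take $\gamma_1$ so small that $\gamma_1|H_l|\le1$ and $\gamma_1|\partial_\theta H|\le1/2$ on $\Theta$, and that (4.6) holds on $[-\gamma_1,\gamma_1]^d$. Items 1–6 then hold.

**Remaining near the origin.** Fix $\epsilon\in(0,\Lambda)$. Take $R$ from Lemma A.7(ii), and then fix a large time $a$, independent of $l$.

In the exact model, choose each $x_n^i$ with sign opposite to that of $\theta^i_{n-1}$, and arbitrarily if $\theta^i_{n-1}=0$. This gives $|\theta_n^i|\le\max\{|\theta^i_{n-1}|-\gamma_n/2,\gamma_n\}$, so $|\theta_n^i|\le\gamma_n$ for all large $n$. By continuity, the same first $a$ draws give $|\theta_a|\le\sqrt{\gamma_a}$ at every large level. They have probability at least $4^{-da}$.

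Let $N$ be the first $n$ with $\prod_{k=a+1}^n(1+\mu\gamma_k)\ge2\mu/\delta_l$. Then $t_N=\mu^{-1}\log(1/\delta_l)+\mathcal O(1)$. By (3.1), $\gamma_N=\delta_l^{o(1)}$, so $\delta_l\le\gamma_N^2$ for large $l$. With $\mathsf K_n=\{|\theta_k|\le R\sqrt{\gamma_k}\text{ for }a\le k\le n\}$, Lemma A.7(ii) gives
$$\mathbb P(\mathsf K_N)\ge c\,\delta_l^{(\Lambda+\epsilon)/\mu}. \tag{4.7}$$

**Separation.** Put $\alpha=\alpha_l-\alpha_{l-1}$. We first show that, surely and for large $l$,
$$|D_a^1+\alpha/\mu|\ge\delta_l/\mu. \tag{4.8}$$
Write $\theta_a^1=\Psi(X_{1:a},\alpha_l)$. The function $\Psi$ is continuous and increasing in its last argument, because $\gamma_1|\partial_\theta H|<1$ and the other coordinates do not depend on that argument. If $\Psi(X_{1:a},0)=\Psi(\bar X_{1:a},0)$, then $D_a^1$ has the sign of $\alpha$, since $\alpha_l$ and $\alpha_{l-1}$ have opposite signs. Otherwise $|D_a^1|\ge c$ for large $l$, since there are finitely many sequences of draws. As $\delta_l\le|\alpha|\le C\delta_l$, (4.8) follows in both cases.

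Let $\tau=\inf\{n\ge a:\max_i|D^i_n|\ge\gamma_n/2\}$. We claim that $\tau\le N$ on $\mathsf K_N$. If not, (4.6) applies to both recursions, and for $a<k\le N$,
$$D_k=(I+\gamma_kJ(0))D_{k-1}+\gamma_k(X_k-\bar X_k)+\gamma_k\alpha\mathbf e_1 .$$
If $X_k^i\ne\bar X_k^i$, then $|D_k^i|\ge2\gamma_k-(1+\mu\gamma_k)\gamma_{k-1}/2-\gamma_k|\alpha|\ge\gamma_k$, which is excluded. Hence all these draws agree, and
$$D_N^1+\alpha/\mu=(D_a^1+\alpha/\mu)\prod_{k=a+1}^N(1+\mu\gamma_k).$$
By (4.8), $|D_N^1|\ge1$, a contradiction.

**Conclusion.** Apply Lemma A.9 on each event $\{\tau=n\}\cap\mathsf K_n\in\mathscr F_n$, for $a\le n\le N$. These events are disjoint and cover $\mathsf K_N$. By (4.7),
$$p_l\ge c\sqrt{\gamma_N}\,\mathbb P(\mathsf K_N)\ge\delta_l^{(\Lambda+\epsilon)/\mu+o(1)}.$$
Since $\epsilon$ is arbitrary, the lower bound follows. Under item 7, Theorem 4.1 gives the matching upper bound.

*Proof of (ii).* Take $\mathsf X=\{-1,1\}$, $\Theta=[-4,4]$ and $K_{\theta,l}(x,\cdot)=\pi_{\theta,l}$, with
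$$L_{\theta,l}(x)=\exp\{-\tfrac12(\theta+\delta_l-2x)^2\},\qquad H_l(\theta,x)=2x-\theta-\delta_l.$$
Then $h(\theta)=2\tanh(2\theta)-\theta$ has one unstable root $0$ and two stable roots $\pm z$, and items 1–6 hold. The process $\theta_n+\delta_l$ is a run of the exact model started at $\delta_l$.

Let $\psi_n(s)$ be the probability that an exact run, started from $s$ at time $n$, has a positive limit inferior. For any coupling and large $l$, $p_l\ge\psi_0(\delta_{l-1})-\psi_0(\delta_l)$. The probability $\pi_s(1)=(1+e^{-4s})^{-1}$ is increasing in $s$. Driving two runs by common uniform variables therefore preserves their order, so $\psi_n$ is non-decreasing. Conditioning on the first draw gives, for $0\le s'<s\le\gamma_1$,
$$\psi_0(s)-\psi_0(s')\ge\{\pi_s(1)-\pi_{s'}(1)\}\{\psi_1(\gamma_1)-\psi_1(-\gamma_1)\}.$$

The last factor is positive. To see this, start two ordered runs at $\pm\gamma_1$ at time $1$. With positive probability, the upper one draws $1$ and the lower one draws $-1$ at all times $2,\dots,m$. For large $m$ they are then in $[1,2]$ and $[-2,-1]$. By Lemma A.3 they converge to $z$ and $-z$ with conditional probability at least $1/2$. Since $\delta_{l-1}-\delta_l=(2^\beta-1)\delta_l$, the result follows. ∎

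### 4.2 Implication of Results

On $\mathsf A_l$, the increment $D_n$ converges to $z_l-z_{l-1}=\mathcal O(\delta_l)$. Theorem 4.1 therefore gives the unconditional bound
$$\limsup_{n\to\infty}\mathbb E|D_n|^2\le C(\delta_l^2+p_l)\le C\Delta_l^{\beta q}.$$

The term $p_l$ cannot be removed. Applying Theorem 4.1 to a hierarchy whose levels all equal one model, with a maximal coupling, shows that a run of that model converges almost surely to a stable root. This applies to each large level of the models in Theorem 4.2. In those models the variance of $D_n$ therefore converges to a quantity of order $p_l$, whereas the conditional CLT suggests a variance proportional to $\gamma_n$.

The asymptotic variance does not detect this effect. Take (4.5) with $d=1$ and the maximal coupling. Near a stable root the two chains make identical draws, and $h_l'(z_l)=h_{l-1}'(z_{l-1})$. The variance expression of [13] is then exactly zero. Nevertheless $p_l=\Delta_l^{\beta\lambda_1/\mu+o(1)}$, and $\lambda_1/\mu$ can be arbitrarily small.

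The results also restrict how the level may be randomized. Suppose that level $l$ is drawn with probability proportional to $\delta_l^\nu$, a choice of the form proposed in [7], and that the increment is divided by this probability. The limiting increments contribute a multiple of $\sum_l\delta_l^{-\nu}\limsup_n\mathbb E|D_n|^2$ to the second moment. This sum is finite for $\nu<q^\star$, and hence for every $\nu<1$ in marginal likelihood problems. It is infinite for $\nu>q^\star$ in the model (4.5), under every non-anticipating coupling. This statement does not address the further randomization over the number of iterations in [1, 7].

## A Technical Results

Items 1–6 of (A1) are assumed throughout. Statements about a single recursion apply to either component of a non-anticipating coupling, and also to $l=\infty$. Lemmas A.1–A.4 adapt standard arguments [3, 4, 5]; we include them because uniformity in $l$ is needed.

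**Lemma A.1.** *Let $F$ be bounded and Lipschitz in $\theta$, uniformly in $x$. It may depend on $l$, with uniform bounds. Then $\widehat F_{\theta,l}$ is uniformly bounded and Lipschitz in $\theta$, and*
$$\sum_{k=m+1}^n\gamma_k\{F(\theta_{k-1},X_k)-\pi_{\theta_{k-1},l}(F_{\theta_{k-1}})\}=\sum_{k=m+1}^n\gamma_k\xi_k+\mathcal O\Big(\gamma_m+\sum_{k=m+1}^n\gamma_k^2\Big).$$
*Here $\xi_k=\widehat F_{\theta_{k-1},l}(X_k)-K_{\theta_{k-1},l}(\widehat F_{\theta_{k-1},l})(X_{k-1})$ are bounded martingale differences. Moreover, $\pi_{\theta,l}$ and the Poisson solution for $H_l$ are within $C\delta_l$ of those of the exact model.*

*Proof.* Let $K,K'$ be two of the kernels, with invariant laws $\pi,\pi'$, also viewed as rank-one kernels. By item 2, the operators $Z=(I-K+\pi)^{-1}$ and $Z'=(I-K'+\pi')^{-1}$ are uniformly bounded on bounded functions. The regularity claims follow from items 3 and 4 and the identities
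$$\widehat F=(Z-\pi)F,\qquad\pi-\pi'=\pi(K-K')Z',\qquad Z-Z'=Z(K-K'-\pi+\pi')Z'.$$

For any $\widetilde F$ that is bounded and Lipschitz in $\theta$,
$$\sum_{k=m+1}^n\gamma_k\{\widetilde F(\theta_{k-1},X_{k-1})-\widetilde F(\theta_{k-1},X_k)\}=\mathcal O\Big(\gamma_m+\sum_{k=m+1}^n\gamma_k^2\Big). \tag{A.1}$$
Indeed, $\widetilde F(\theta_{k-1},X_k)=\widetilde F(\theta_k,X_k)+\mathcal O(\gamma_k)$, and one can then sum by parts. The Poisson equation and (A.1), with $\widetilde F_\theta=K_{\theta,l}(\widehat F_{\theta,l})$, give the decomposition. ∎

Let $\mathsf G_m(\eta)$ be the event that
$$\Big|\sum_{k=j+1}^n\gamma_k\{H_l(\theta_{k-1},X_k)-h(\theta_{k-1})\}\Big|+\Big|\sum_{k=j+1}^n\gamma_k\{\partial_\theta H(\theta_{k-1},X_k)-J(\theta_{k-1})\}\Big|\le\eta$$
for all $m\le j\le n$ with $t_n-t_j\le2$.

**Lemma A.2.** *For each $\eta>0$ there are $C,c>0$ such that $\mathbb P(\mathsf G_m(\eta)^c\mid\mathscr F_m)\le Ce^{-c/\gamma_m}$ for all $m$ and all large $l$. On $\mathsf G_m(\eta)$, if $m\le j\le n$ and $t_n-t_j\le T$, then*
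$$|\theta_n-\phi_{t_n-t_j}(\theta_j)|\le C_T(\eta+\gamma_m), \tag{A.2}$$
*where $C_T$ does not depend on $\eta$.*

*Proof.* By Lemma A.1, each of the two sums is a martingale plus $\mathcal O(\gamma_m+\delta_l)$. For large $m$ and $l$, the maximal Azuma–Hoeffding inequality bounds the probability of a violation starting at $j$ by $Ce^{-2c/\gamma_j}\le Ce^{-c/\gamma_m}\gamma_j^2$. Sum over $j\ge m$, and enlarge $C$ to cover small $m$.

Item 2 and convexity show that the flow preserves $\Theta$. The bound (A.2) then follows from the discrete Gronwall inequality. ∎

**Lemma A.3.** *Let $z\in\mathsf Z^s$ and let $l$ be large.*

*(i) In a fixed neighbourhood of $z$, $h_l$ has exactly one root $z_l$, and $|z_l-z|\le C\delta_l$.*

*(ii) Given $r_0>0$, the following holds on $\mathsf G_m(\eta)$ for small $r,\eta$ and large $m$: if $\theta_j\in\mathsf B(z,r)$ for some $j\ge m$, then $\theta_n\in\mathsf B(z,r_0)$ for all $n\ge j$.*

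*(iii) If $\mathsf C$ is a compact subset of the basin of $z$, then $\mathbb P(\theta_n\not\to z_l\mid\mathscr F_m)\le Ce^{-c/\gamma_m}$ on $\{\theta_m\in\mathsf C\}$.*

*Proof.* Part (i) follows from the invertibility of $\nabla h(z)$, the $C^1$ convergence of $h_l$, and $|h_l(z)|\le C\delta_l$.

For (ii), choose $r$ and $T$ such that $\phi_t$ maps $\mathsf B(z,r)$ into $\mathsf B(z,r_0/2)$ for all $t\ge0$, and into $\mathsf B(z,r/2)$ for $t\ge T$. Apply (A.2) on successive intervals with durations in $[T,T+1]$. The conclusion persists when $r$ and $\eta$ are decreased.

For (iii), choose an inner product and an $r_0$ such that $\langle v,\nabla h_l(\theta)v\rangle_z\le-c|v|_z^2$ on $\mathsf B(z,r_0)$ for all large $l$. The flow takes $\mathsf C$ into $\mathsf B(z,r/2)$ in bounded time. By (A.2) and (ii), for small $\eta$ and large $m$, the iterates eventually remain in $\mathsf B(z,r_0)$ on $\mathsf G_m(\eta)$.

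By Lemma A.1, the series $e_n=\sum_{k>n}\gamma_k\{H_l(\theta_{k-1},X_k)-h_l(\theta_{k-1})\}$ converges and $e_n\to0$, almost surely. The sequence $v_n=\theta_n-z_l+e_n$ satisfies $v_n=v_{n-1}+\gamma_nh_l(\theta_{n-1})$. Hence, eventually,
$$|v_n|_z\le(1-c\gamma_n)|v_{n-1}|_z+C\gamma_n|e_{n-1}|,$$
and $v_n\to0$. Lemma A.2 completes the proof. ∎

A *$T$-block* is an integer interval $[j,j']$ with $j'=\min\{n:t_n-t_j\ge T\}$. Its duration $t_{j'}-t_j$ lies in $[T,T+1]$. Divide $[m,\infty)$ into consecutive 1-blocks, and take $r$ so small that the balls $\mathsf B(z,r)$, $z\in\mathsf Z$, are disjoint. A block *rests at $z$* if all its iterates lie in $\mathsf B(z,r)$. A block that rests at no root is *moving*.

**Lemma A.4.** *Given $r$, there is an $M_r<\infty$ such that, for small $\eta$ and large $m$, at most $M_r$ blocks are moving on $\mathsf G_m(\eta)$.*

*Proof.* The continuous function $w\circ\phi_1-w$ is positive off $\mathsf Z$. A trajectory of the flow that reaches distance $s/2$ from $\mathsf Z$ within time $2$ starts at distance at least $cs$ from $\mathsf Z$. By (A.2), for each $s>0$ there is thus a $c_s>0$ with the following property. For small $\eta$ and large $m$, every block containing an iterate at distance greater than $s$ from $\mathsf Z$ increases $w$ by at least $c_s$.

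Choose $r'<r$ such that $w$ oscillates by at most $c_r/2$ on each $\mathsf B(z,r')$, and use this property with $s=r$ and $s=r'$. For large $m$ a single step cannot join two of the balls, so each moving block increases $w$ by at least $c_r$.

Consecutive resting blocks rest at the same root $z$. Each of them either increases $w$ or lies in $\mathsf B(z,r')$. By considering the first and last blocks of the second kind, we see that a whole run of resting blocks decreases $w$ by at most $c_r/2$. At the end of the $k$th moving block, $w$ has therefore increased by at least $kc_r/2$. As $w$ is bounded, so is $k$. ∎

The next lemma uses $\sigma$ and $\mathcal E_n$ from the proof of Theorem 4.1.

**Lemma A.5.** *Let $z\in\mathsf Z^u$ and $\epsilon>0$. For small $r,\eta$ and large $m$, the following holds on $\mathsf G_m(\eta)$. If $[a,b]$ is a run of blocks resting at $z$ and $b<\sigma$, then*
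$$\mathcal E_b\le Ce^{(\mu(z)+\epsilon)(t_b-t_a)}\mathcal E_a.$$

*Proof.* Write $J_k=\partial_\theta H(\theta_{k-1},X_k)$. For $m<k<\sigma$, Taylor's formula and $|D_{k-1}|\le\gamma_m$ give
$$D_k=(I+\gamma_kJ_k)D_{k-1}+\gamma_k\,\mathcal O(\delta_l+\gamma_m|D_{k-1}|).$$
Consider one resting block $[j,j']$, of duration $s$, and let $P_k=(I+\gamma_kJ_k)\cdots(I+\gamma_{j+1}J_{j+1})$. On the block, these products are bounded and have bounded total variation. The partial sums of $\gamma_k(J_k-J(z))$ are $\mathcal O(\eta+r)$. Summation by parts gives
$$P_n=I+\sum_{k=j+1}^n\gamma_kJ(z)P_{k-1}+\mathcal O(\eta+r),$$
so $P_{j'}=e^{sJ(z)}+\mathcal O(\eta+r+\gamma_m)$ by Gronwall's inequality.

Choose a norm with $|e^{sJ(z)}|_z\le e^{(\mu(z)+\epsilon/2)s}$ for $s\ge0$. Using (4.1) within the block, we obtain, for small $r,\eta,\gamma_m$,
$$|D_{j'}|_z\le e^{(\mu(z)+\epsilon)s}|D_j|_z+C\delta_l.$$
Iterate over the blocks and sum the resulting geometric series. ∎

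We next study the time spent near a fixed $z\in\mathsf Z^u$. Write $\theta-z=(v,v')$ along the unstable and stable subspaces of $\nabla h(z)$. Since $h$ is $C^2$, the stable manifold theorem [16, Section 6.2] gives a locally invariant $C^2$ graph $v=\chi(v')$, with $\chi(0)=0$ and $\nabla\chi(0)=0$. Set $u(\theta)=v-\chi(v')$ near $z$, and extend $u$ to a $C^2$ function on $\mathbb R^d$. If there is no stable direction, take $u(\theta)=\theta-z$.

The $C^1$ function $\nabla u\,h$ vanishes on $\{u=0\}$ near $z$. Integrating its derivative in the $u$ coordinate gives, near $z$,
$$\nabla u(\theta)h(\theta)=A(\theta)u(\theta).$$
Here $A(\cdot)$ is continuous and $A:=A(z)$ is the unstable part of $\nabla h(z)$, so $\det e^{TA}=e^{\Lambda(z)T}$.

Put $Y_n=u(\theta_n)/\sqrt{\gamma_n}$ and $\Gamma_u=\nabla u(z)\Gamma(z)\nabla u(z)^\top$. Let $G_T$ be a centred Gaussian vector with covariance $\int_0^Te^{-sA}\Gamma_ue^{-sA^\top}ds$. By item 6, these covariances are bounded above and below by positive definite matrices, uniformly in $T\ge1$.

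**Lemma A.6.** *Fix $T\ge1$ and let $r$ be small. Consider a $T$-block $[m,m']$ with $\theta_m\in\mathsf B(z,r)$ and $\delta_l\le\gamma_m$. Let $\mathsf S$ be the event that its iterates all lie in $\mathsf B(z,r)$. There are random variables $\Xi$ and $W\ge0$, a constant $C_T$, and deterministic numbers $\omega=\omega(r,m)$ tending to zero as $(r,m)\to(0,\infty)$, with the following properties.*

*(a) $|\Xi|\le C_TW$ and $\mathbb P(W>s\mid\mathscr F_m)\le C_Te^{-s^2/C_T}$.*

*(b) If $n\le m'$ and $\theta_m,\dots,\theta_{n-1}\in\mathsf B(z,r)$, then $|Y_n|\le C_T(1+|Y_m|+W)$. On $\mathsf S$,*
$$|Y_{m'}-e^{TA}Y_m-\Xi|\le\omega(1+|Y_m|+W).$$

*(c) As $(r,m)\to(0,\infty)$, the conditional law of $\Xi$ given $\mathscr F_m$ converges weakly to the law of $e^{TA}G_T$, uniformly over the admissible $(l,\theta_m,X_m)$.*

*Proof.* Let $\xi_k$ be the martingale differences of Lemma A.1 for $F=\nabla u\,H_l$. Set
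$$W_n=\gamma_m^{-1/2}\sum_{k=m+1}^n\gamma_k\xi_k,\qquad W=\max_{m\le n\le m'}|W_n|,\qquad\Xi=\sum_{k=m+1}^{m'}\Pi_k(W_k-W_{k-1}),$$
where $\Pi_k=\prod_{j=k+1}^{m'}(I+\gamma_jA)$. Summation by parts and the Azuma–Hoeffding inequality give (a).

Let $y_n=u(\theta_n)/\sqrt{\gamma_m}$. Up to and including the first exit from $\mathsf B(z,r)$, Taylor's formula, Lemma A.1 and $\delta_l\le\gamma_m$ give
$$y_n=y_m+\sum_{k=m+1}^n\gamma_kA(\theta_{k-1})y_{k-1}+W_n+\mathcal O_T(\sqrt{\gamma_m}).$$
If $A(\theta_{k-1})$ is replaced by $A$ and the remainder is dropped, the solution at $m'$ is $\Pi_my_m+\Xi$. Since $A(\cdot)$ is continuous, $\Pi_m\to e^{TA}$ and $\gamma_{m'}/\gamma_m\to1$, Gronwall's inequality gives (b).

For (c), take any admissible sequence with $r\to0$ and $m\to\infty$. Then $l\to\infty$, and Lemma A.2 gives $\max_{m\le k\le m'}|\theta_k-z|\to0$ in probability. We can write $\mathbb E[\xi_k\xi_k^\top\mid\mathscr F_{k-1}]=S_l(\theta_{k-1},X_{k-1})$, where $S_l$ is uniformly bounded and Lipschitz in $\theta$. Its $\pi_{\theta,l}$-mean is $\Gamma_u+\mathcal O(|\theta-z|+\delta_l)$. By Lemma A.1 and (A.1),
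$$\max_{m\le n\le m'}\Big|\sum_{k=m+1}^n\gamma_k\{S_l(\theta_{k-1},X_{k-1})-\Gamma_u\}\Big|\to0$$
in probability. A further summation by parts shows that the predictable covariance of $\Xi$ converges in probability to $\int_0^Te^{sA}\Gamma_ue^{sA^\top}ds$.

A martingale array whose increments tend uniformly to zero, and whose predictable covariance converges in probability to a constant, is asymptotically normal with that covariance [11, Corollary 3.1]. The increments here are $\mathcal O_T(\sqrt{\gamma_m})$, so (c) follows. ∎

**Lemma A.7.** *Let $z\in\mathsf Z^u$, $\Lambda=\Lambda(z)$ and $\epsilon\in(0,\Lambda)$. There are $r,Q,R,C,c>0$ such that the following hold for all large $a$, all $b\ge a$ and all $l$ with $\delta_l\le\gamma_b$.*

*(i) We have*
$$\mathbb P\big(\theta_k\in\mathsf B(z,r)\text{ for }a\le k\le b\mid\mathscr F_a\big)\le C\gamma_b^{-Q/2}e^{-(\Lambda-\epsilon)(t_b-t_a)}.$$

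*(ii) If $z$ has no stable direction, then on $\{|\theta_a-z|\le\sqrt{\gamma_a}\}$,*
$$\mathbb P\big(|\theta_k-z|\le R\sqrt{\gamma_k}\text{ for }a\le k\le b\mid\mathscr F_a\big)\ge ce^{-(\Lambda+\epsilon)(t_b-t_a)}.$$

*Proof.* (i) Choose $c_0,\lambda_0>0$ with $|e^{TA}y|\ge c_0e^{\lambda_0T}|y|$ for all $T\ge0$. Fix $Q>\max\{d,\Lambda/\lambda_0\}$ and let $V(y)=(1+|y|)^{-Q}$. This function is bounded, Lipschitz and integrable. We will use the implication
$$|y|\ge1\ \text{ and }\ |y'|\ge\tfrac12c_0e^{\lambda_0T}|y|\quad\Longrightarrow\quad V(y')\le(4/c_0)^Qe^{-\Lambda T}V(y). \tag{A.3}$$

We first show that, with $C$ independent of $T\ge1$,
$$\mathbb E\,V\big(e^{TA}(y+G_T)\big)\le Ce^{-\Lambda T}V(y). \tag{A.4}$$
The density of $y+G_T$ at $v$ is at most $Ce^{-c|v-y|^2}$, and $\int V(e^{TA}v)dv=e^{-\Lambda T}\int V$. This proves (A.4) for $|y|\le1$. For $|y|>1$, it bounds the contribution of $\{|v|\le|y|/2\}$ by $Ce^{-c|y|^2}e^{-\Lambda T}$. The remaining contribution is bounded by (A.3).

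We claim that there is a $C_0$, independent of $T$, such that for each $T$, small $r$ and large $m$,
$$\mathbb E[V(Y_{m'})\mathbb I_{\mathsf S}\mid\mathscr F_m]\le C_0e^{-\Lambda T}V(Y_m). \tag{A.5}$$
Write $y=Y_m$ and suppose that $\omega\le c_0/12$. Let $R_T$ be large and consider two cases.

- Suppose that $|y|\ge R_T$. On $\mathsf S\cap\{W\le|y|^{1/2}\}$, Lemma A.6 gives
$$|Y_{m'}|\ge c_0e^{\lambda_0T}|y|-C_T|y|^{1/2}-3\omega|y|\ge\tfrac12c_0e^{\lambda_0T}|y|,$$
so (A.3) applies. The event $\{W>|y|^{1/2}\}$ has probability at most $C_Te^{-|y|/C_T}\le e^{-\Lambda T}V(y)$.
- Suppose that $|y|\le R_T$. By Lemma A.6, the left side of (A.5) is at most the left side of (A.4) plus an error that tends to zero uniformly. For small $r$ and large $m$, this error is below $e^{-\Lambda T}(1+R_T)^{-Q}$.

This proves (A.5). Now fix $T$ with $C_0e^{-\Lambda T}\le e^{-(\Lambda-\epsilon)(T+1)}$, and iterate (A.5) over the consecutive complete $T$-blocks in $[a,b]$. There are at least $(t_b-t_a)/(T+1)-1$ of them. Since $V(Y_a)\le1$ and $V(Y_n)\ge c\gamma_b^{Q/2}$ for $n\le b$, part (i) follows.

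(ii) The set $e^{-TA}\mathsf B(0,1/2)$ is bounded uniformly in $T$, and its volume is a constant multiple of $e^{-\Lambda T}$. Hence there is a $c_1>0$ such that
$$\mathbb P\big(|e^{TA}(y+G_T)|<1/2\big)\ge4c_1e^{-\Lambda T},\qquad|y|\le1,\ T\ge1.$$
Choose $T$ with $c_1\ge e^{-\epsilon T}$, and then $s$ with $C_Te^{-s^2/C_T}\le c_1e^{-\Lambda T}$. Put $R=C_T(2+s)$.

Take $r$ small and $m$ large, so that $\omega(2+s)\le1/2$ and $R\sqrt{\gamma_m}\le r$. If $|Y_m|\le1$ and $W\le s$, then Lemma A.6(b) and induction give $|Y_n|\le R$ throughout the block, so $\mathsf S$ occurs. By Lemma A.6(b) and (c), on $\{|Y_m|\le1\}$,
$$\mathbb P\Big(\max_{m\le n\le m'}|Y_n|\le R,\ |Y_{m'}|\le1\ \Big|\ \mathscr F_m\Big)\ge c_1e^{-\Lambda T}\ge e^{-(\Lambda+\epsilon)T}.$$
Iterate over the at most $(t_b-t_a)/T+1$ blocks needed to cover $[a,b]$. ∎

**Lemma A.8.** *With the notation of Theorem 4.1 and its proof, let $\epsilon>0$ satisfy $\Lambda(z)-q\mu(z)\ge4\epsilon$ for all $z\in\mathsf Z^u$. Then (4.4) holds for all large $l$.*

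*Proof.* By (4.1), $\mathcal E_n\le\delta_le^{C_1t_n}$ on $\{\sigma>n\}$, so it suffices to consider large $n$. Choose $r$ and then $\eta$ so small that Lemmas A.3(ii), A.4, A.5 and A.7(i) apply. Let $m$ be the first index with $t_m\ge\vartheta t_n$, where $\vartheta=\epsilon/(2C_1+4\epsilon)$.

The contribution of $\mathsf G_m(\eta)^c$ is at most $C\delta_l^qe^{C_1t_n-c/\gamma_m}$. Since $\gamma_mt_n\to0$ by (3.1), this is at most $C\delta_l^qe^{-\epsilon t_n}$.

Now work on $\mathsf G_m(\eta)\cap\{\sigma>n,\theta_n\notin\mathsf U\}$. Let $[a_i,b_i]$ be the maximal runs of resting blocks among the complete blocks in $[m,n]$, and let $z_i$ be their roots. By Lemma A.3(ii), each $z_i$ is unstable. By Lemma A.4, there are at most $M_r+1$ runs, and their durations $s_i=t_{b_i}-t_{a_i}$ satisfy
$$\sum_is_i\ge t_n-t_m-2M_r-2.$$
Using Lemma A.5 on the runs and (4.1) elsewhere,
$$\mathcal E_n^q\le C\delta_l^qe^{C_1t_m}\prod_ie^{(q\mu(z_i)+\epsilon)s_i}.$$

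Fix a deterministic list $(a_i,b_i,z_i)_i$ with these properties. By Lemma A.7(i) and successive conditioning, the probability that the iterates lie in $\mathsf B(z_i,r)$ throughout every $[a_i,b_i]$ is at most
$$\prod_iC\gamma_n^{-Q/2}e^{-(\Lambda(z_i)-\epsilon)s_i}.$$
This list therefore contributes at most
$$C\delta_l^q\gamma_n^{-Q(M_r+1)/2}e^{C_1t_m-2\epsilon(t_n-t_m)}\le C\delta_l^q\gamma_n^{-Q(M_r+1)/2}e^{-3\epsilon t_n/2}.$$
The number of lists is bounded by a fixed polynomial in $n$, and $n\le t_n/\gamma_n$. By (3.1), both this number and the power of $\gamma_n^{-1}$ are $e^{o(t_n)}$. Summing over the lists proves (4.4). ∎

**Lemma A.9.** *Consider the model (4.5) with any non-anticipating coupling, and fix $R$. There is a $c>0$ such that, for all large $n$ and all $l$ with $\delta_l\le\gamma_n^2$,*
$$\mathbb P(\mathsf A_l^c\mid\mathscr F_n)\ge c\sqrt{\gamma_n}\quad\text{on}\quad\Big\{|\theta_n|\le R\sqrt{\gamma_n},\ \max_i|D_n^i|\ge\gamma_n/2\Big\}.$$

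*Proof.* Fix a coordinate $i$. Define
$$s_k^2=\sum_{j>k}\gamma_j^2\prod_{j'=k+1}^j(1+\lambda_i\gamma_{j'})^{-2},\qquad v_k=\frac{\gamma_k^2}{s_k^2},\qquad y_k=\frac{\theta_k^i+\mathbb I\{i=1\}\alpha_l/\lambda_1}{s_k}.$$
Define $\bar y_k$ in the same way from $\bar\theta_k$ and $\alpha_{l-1}$. Both $s_k^2$ and $v_k$ are of exact order $\gamma_k$. Indeed, the upper bound on $s_k^2$ uses $\gamma_j\le\gamma_k$, and the lower bound uses the terms in one 1-block. We also have $(1+\lambda_i\gamma_k)^2s_{k-1}^2=s_k^2+\gamma_k^2$.

Let $\Phi$ be the standard normal distribution function and let $U_k=e^{-y_k^2/4}$. We show that, for $k>n$,
$$\mathbb E[U_k\mid\mathscr F_{k-1}]\le(1-c\gamma_k)U_{k-1}+C\gamma_k^3, \tag{A.6}$$
$$\big|\mathbb E[\Phi(y_k)\mid\mathscr F_{k-1}]-\Phi(y_{k-1})\big|\le C\gamma_k(\gamma_k+\delta_l^2)U_{k-1}+C\gamma_k^3. \tag{A.7}$$

If $|\theta_{k-1}^i|>1/2$, then $y_{k-1}$ and $y_k$ have the same sign and modulus at least $c/\sqrt{\gamma_k}$. Both bounds are then immediate. Otherwise,
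$$y_k=\tilde y+\sqrt{v_k}\,\xi,\qquad\tilde y=\sqrt{1+v_k}\,y_{k-1},\qquad\xi=X_k^i+g_k,$$
where $g_k=\mathbb I\{i=1\}g(\theta_{k-1})$. Given $\mathscr F_{k-1}$, the variable $\xi$ is centred, has range of length $2$, and satisfies $\xi^2\ge1/4$. Hoeffding's lemma gives
$$\mathbb E[U_k\mid\mathscr F_{k-1}]\le\exp\Big\{-\frac{\tilde y^2}{4}\Big(1-\frac{v_k}2\Big)-\frac{v_k}{16}\Big\}\le e^{-v_k/16}U_{k-1},$$
because $(1+v_k)(1-v_k/2)\ge1$ for $v_k\le1$. This proves (A.6).

For a standard normal variable $G$, we have $\mathbb E\,\Phi(\tilde y+\sqrt{v_k}G)=\Phi(y_{k-1})$. The second and third conditional moments of $\xi$ are $1-g_k^2$ and $2g_k(1-g_k^2)$, and $|g_k|\le C(\sqrt{\gamma_k}|y_{k-1}|+\delta_l)$. The first four derivatives of $\Phi$ at $s$ are bounded by $Ce^{-s^2/3}$, and $(\tilde y+s)^2/3\ge\tilde y^2/4-s^2$. Expanding both expectations to third order about $\tilde y$ therefore bounds the left side of (A.7) by
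$$C\big(v_kg_k^2+v_k^{3/2}|g_k|\big)e^{-\tilde y^2/3}+Cv_k^2e^{-\tilde y^2/4}.$$
This proves (A.7).

Summing (A.6) gives $\sum_{k>n}\gamma_k\mathbb E[U_{k-1}\mid\mathscr F_n]\le C$. Summing (A.7) then gives
$$\sup_{k\ge n}\big|\mathbb E[\Phi(y_k)\mid\mathscr F_n]-\Phi(y_n)\big|\le C\gamma_n,$$
and the same holds for $\bar y$. On $\mathsf A_l$, the sequences $y_k$ and $\bar y_k$ both tend to $+\infty$ or both tend to $-\infty$. Consequently,
$$\mathbb P(\mathsf A_l^c\mid\mathscr F_n)\ge|\Phi(y_n)-\Phi(\bar y_n)|-C\gamma_n.$$

On the event in the statement, choose $i$ with $|D_n^i|\ge\gamma_n/2$. Then $|y_n|\le C(1+R)$ and, since $\delta_l\le\gamma_n^2$, $|y_n-\bar y_n|\ge c\sqrt{\gamma_n}$. The right side is therefore at least $c\sqrt{\gamma_n}$ for large $n$. ∎
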